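# Entropy Rate Superpixel Segmentation: A Short Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantee behind the superpixel algorithm of Liu, Tuzel, Ramalingam and Chellappa. Their objective adds a nonnegative multiple of a balancing term to the entropy rate of a random walk. We show that the effect of an edge on either term is governed by the conditional entropy of one bit. Monotonicity and submodularity then follow from the fact that conditioning reduces entropy, and no entropy has to be expanded into logarithms. Two short classical arguments, included in full, complete the proof: greedy selection achieves at least half of the optimal improvement over the empty edge set, among forests with at least $K$ components. The proof covers every finite graph with nonnegative weights of positive total.

## 1. Introduction

Liu et al. [9] segment an image by selecting edges of its pixel graph. The connected components of the selected edges are the superpixels. The theoretical result of their paper has three parts:

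- The objective is monotonically increasing and submodular.
- The forests with at least $K$ components form a matroid.
- Consequently, greedy selection is a $\frac12$-approximation over these forests, when the objective is measured from its value at the empty set.

The first part carries the difficulty that is specific to the problem. In this paper we derive it from two yes-or-no questions. For the entropy rate, we ask whether the walk crosses the new edge. For the balancing term, we ask on which side of the new edge a random vertex lies. Selecting more edges reveals more about the first answer and less about the second. The two uncertainties enter the gain with opposite signs, so both effects produce diminishing returns.

### 1.1. Related Work

The closest work is the original proof [9, Appendices A and B], which occupies equations (16)–(64) of that paper. It expands each entropy and proves monotonicity and submodularity separately. Submodularity is checked according to the relative position of two edges, with two cases for the entropy rate and four for the balancing term. The calculations use the log-sum inequality and the monotonicity of $(x+\xi)\log(x+\xi)-x\log x$. The authors also explain their entropy rate theorem informally, through the uncertainty of a jump, and our Theorem 1 turns that intuition into an identity. The framework was later extended to general clustering [10] and adapted to dictionary learning [6]. Our comparisons refer to the proofs in [9].

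Fujishige [4] identified joint entropy as a monotone submodular function, and the proof by conditioning is standard [1, 7]. Iyer [5] constructs entropic representations of other objectives, such as coverage and facility location. Lai and Choi [8] use the submodularity of entropy rates to select coordinates of a multivariate Markov chain. Our contribution is the choice of random variables that lets the conditioning argument handle both terms of [9]. We are not aware of an earlier proof along these lines.

The submodularity of the entropy rate can also be obtained by expanding it into additive terms and concave functions of additive terms, and applying [1, Proposition 6.1]. That route needs a separate check of monotonicity. It does not directly cover the balancing term, because component sizes are not additive in the edge set.

The remaining steps are classical. The constraint is a truncated graphic matroid [11], and the greedy bound is due to Fisher, Nemhauser and Wolsey [3]. We prove the bound by the familiar backward labeling of a competing solution, as in the greedy analysis of Calinescu et al. [12]. We claim no novelty for these two steps.

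### 1.2. Contribution

The proof is simplified in three ways:

- We write the entropy rate as a conditional joint entropy of edge indicators. Its monotonicity and submodularity are then immediate.
- We write the balancing gain of a merge as one minus the conditional entropy of a bit. The same bit serves two nested edge sets, which removes the enumeration of pairs of edges.
- Both terms are handled by the same inequality. The only facts imported into the whole proof are the elementary ones in Section 2.

Section 3 defines the objective and states its properties. Section 4 states the greedy guarantee and explains its scope. The proofs are in Appendices A–D.

## 2. Preliminaries

**Graphs:** Let $G=(V,E)$ be a finite simple undirected graph with $n$ vertices. For $A\subseteq E$, a *component of $A$* is the vertex set of a connected component of $(V,A)$, and $N_A$ is the number of components. We abbreviate $A\cup\{e\}$ to $A+e$. A cycle-free edge set $A$ is a *forest* and satisfies $N_A=n-|A|$.

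**Entropy:** All random variables take finitely many values. Entropy is measured in bits, although the proofs hold in every base at least $2$. We use three basic facts [2, Chapter 2]. First, variables that determine each other given $W$ have the same entropy given $W$. Second, the chain rule states that

$$H(P,Q\mid W)=H(P\mid W)+H(Q\mid P,W).$$

Third, conditioning reduces entropy: if $T$ is $\{0,1\}$-valued and $W$ determines $W'$, then

$$0\le H(T\mid W)\le H(T\mid W')\le 1. \tag{1}$$

**Monotonicity and submodularity:** For $F:2^E\to\mathbb R$, the *gain* of $e$ at $A$ is $\Delta_eF(A)=F(A+e)-F(A)$. The function is *monotonically increasing and submodular* when

$$\Delta_eF(A)\ge\Delta_eF(A')\ge0\qquad\text{for all }A\subseteq A'\subseteq E,\ e\in E. \tag{2}$$

Nonnegative linear combinations preserve (2).

**Matroid:** A pair $(E,\mathcal I)$ with $\mathcal I\subseteq 2^E$ is a *matroid* if $\mathcal I$ contains $\emptyset$, is closed under subsets, and has the *exchange property*: whenever $A,A'\in\mathcal I$ and $|A|<|A'|$, some $e\in A'\setminus A$ satisfies $A+e\in\mathcal I$.

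## 3. Problem Formulation

The definitions in this section are those of [9].

### 3.1. Graph Construction

Each edge $uv$ has a weight $w_{uv}\ge0$. Each vertex also carries a self loop of nonnegative weight, which is not a member of $E$. Let $w_u$ be the total weight at $u$, including its loop. We assume that $w_T=\sum_u w_u$ is positive and put $\mu_u=w_u/w_T$.

When $A$ is selected, the weight of each unselected edge moves to the loops at its endpoints. The resulting random walk has stationary distribution $\mu$ and transition probabilities

$$p_{uv}(A)=\begin{cases}w_{uv}/w_u,& uv\in A,\\ 0,& u\ne v,\ uv\notin A,\\ 1-\sum_{x:\,ux\in A}w_{ux}/w_u,& u=v.\end{cases} \tag{3}$$

Vertices with $w_u=0$ are never visited, and their rows are omitted.

### 3.2. Entropy Rate

The first term of the objective is

$$\mathcal H(A)=-\sum_u\mu_u\sum_v p_{uv}(A)\log p_{uv}(A),$$

where $0\log0=0$. To compare different edge sets, we take a single step $(X,Y)$ of the walk on the *full* graph:

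$$\Pr(X=u,\ Y=v)=\mu_u\,p_{uv}(E).$$

Let $T_e$ be the indicator of the event $\{X,Y\}=e$, and write $T_A=(T_e)_{e\in A}$.

**Theorem 1.** *For every $A\subseteq E$ we have $\mathcal H(A)=H(T_A\mid X)$. The function $\mathcal H$ is monotonically increasing and submodular on $2^E$.*

In other words, selecting an edge amounts to observing whether the step crosses it. Appendix A contains the proof.

### 3.3. Balancing Function

Let $U$ be a uniformly random vertex, and let $Z_A$ be the component of $A$ that contains $U$. Thus $Z_A$ equals a given component $S$ with probability $|S|/n$. The second term of the objective is

$$\mathcal B(A)=H(Z_A)-N_A.$$

**Theorem 2.** *The function $\mathcal B$ is monotonically increasing and submodular on $2^E$.*

Merging two components earns one unit from $-N_A$ and forgets the bit that told them apart. The entropy lost is at most one, and it can only grow when the partition becomes coarser. Appendix B makes this precise.

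It follows that, for every $\lambda\ge0$, the objective

$$\mathcal F=\mathcal H+\lambda\mathcal B$$

satisfies (2).

## 4. Optimization

### 4.1. Greedy Heuristic

Fix an integer $K$ with $1\le K\le n$. The algorithm of [9] searches the family

$$\mathcal I=\{A\subseteq E:\ A\text{ is a forest and }N_A\ge K\}.$$

**Theorem 3.** *The pair $(E,\mathcal I)$ is a matroid.*

Appendix C recalls the counting argument.

> **Algorithm 1.** Start with $A=\emptyset$. While some $e\notin A$ satisfies $A+e\in\mathcal I$, add such an edge of largest gain $\Delta_e\mathcal F(A)$, breaking ties arbitrarily. Return $A$.

Each step merges two components. If $G$ has at most $K$ components, as a pixel grid does, the output therefore has exactly $K$. We can now state the main result.

**Theorem 4.** *Let $\lambda\ge0$ and $1\le K\le n$. The output $\hat A$ of Algorithm 1 satisfies*

$$\mathcal F(\hat A)-\mathcal F(\emptyset)\ \ge\ \frac12\,\max_{O\in\mathcal I}\bigl(\mathcal F(O)-\mathcal F(\emptyset)\bigr).$$

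Appendix D proves this by charging each edge of $O$ to a different greedy step.

### 4.2. Scope of the Bound

Theorem 4 is the guarantee that [9] draws from [3]. Two of its features cannot be removed.

**Normalization:** The value $\mathcal F(\emptyset)$ must be subtracted, because $\mathcal F$ can be negative. Take two vertices joined by a unit edge, with zero loop weights and $K=\lambda=1$. Both edge sets have value $-1$, so the unnormalized bound would read $-1\ge-\frac12$.

**Forests:** On general graphs, no constant ratio holds against edge sets with cycles. Take the complete graph with unit edge weights, zero loop weights, $K=1$ and $\lambda=0$. By Theorem 1, $\mathcal H(\emptyset)=0$ and

$$\mathcal H(\{e\})=H(T_e\mid X)\le\Pr(X\in e)=2/n.$$

By submodularity every forest has value less than $2$, whereas $\mathcal H(E)=\log(n-1)$.

## 5. Conclusion

We reproved the structural theorems and the normalized greedy bound of entropy rate superpixel segmentation. Once all edge sets are described by one random step and one random vertex, the diminishing returns of both terms are instances of inequality (1).

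## A. Proof of Theorem 1

*Proof.* Put $Y_A=Y$ if $\{X,Y\}\in A$, and $Y_A=X$ otherwise. This cancels moves along unselected edges, so $\Pr(Y_A=v\mid X=u)=p_{uv}(A)$ by (3). Given $X$, the variables $Y_A$ and $T_A$ determine each other, since each records which edge of $A$, if any, was crossed. Hence

$$\mathcal H(A)=H(Y_A\mid X)=H(T_A\mid X).$$

The chain rule gives

$$\Delta_e\mathcal H(A)=H(T_e\mid X,T_A).$$

For $A\subseteq A'$, the pair $(X,T_{A'})$ determines $(X,T_A)$. Thus (1) gives (2). $\square$

## B. Proof of Theorem 2

*Proof.* Fix $A\subseteq A'$ and $e=uv$. Suppose that $u$ and $v$ lie in different components of $A'$. Let $T$ indicate whether $U$ lies in the component of $A'$ containing $u$.

Let $C$ be either $A$ or $A'$. Adding edges only merges components, so $Z_C$ determines both $Z_{C+e}$ and $T$. Conversely, $(Z_{C+e},T)$ determines $Z_C$. Indeed, $e$ merges only the components of $C$ containing $u$ and $v$, and $T$ equals $1$ on the first and $0$ on the second.

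The chain rule now gives $H(Z_C)=H(Z_{C+e})+H(T\mid Z_{C+e})$. Since $N_{C+e}=N_C-1$, we obtain

$$\Delta_e\mathcal B(C)=1-H(T\mid Z_{C+e})\qquad\text{for }C\in\{A,A'\}.$$

As $Z_{A+e}$ determines $Z_{A'+e}$, inequality (1) gives $\Delta_e\mathcal B(A)\ge\Delta_e\mathcal B(A')\ge0$.

Taking $A'=A$ shows that an edge between two components always has nonnegative gain. An edge inside a component has gain zero. So if $u$ and $v$ lie in the same component of $A'$, then $\Delta_e\mathcal B(A)\ge0=\Delta_e\mathcal B(A')$, and (2) holds again. $\square$

## C. Proof of Theorem 3

*Proof.* The family $\mathcal I$ consists of the forests with at most $n-K$ edges. It therefore contains $\emptyset$ and is closed under subsets.

Let $A,A'\in\mathcal I$ with $|A|<|A'|$, so that $N_A>N_{A'}$. Some $e\in A'$ joins two different components of $A$. Otherwise each component of $A'$ would lie inside a component of $A$, forcing $N_{A'}\ge N_A$. For this edge, $e\notin A$ and $A+e$ is a forest with at most $|A'|\le n-K$ edges. $\square$

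## D. Proof of Theorem 4

*Proof.* Let $\emptyset=A_0\subset A_1\subset\dots\subset A_m=\hat A$ be the greedy sets, and let $O\in\mathcal I$ have $k$ edges. Since $\hat A$ cannot be extended in $\mathcal I$, the exchange property gives $k\le m$.

Label the edges of $O$ in the order $o_k,\dots,o_1$ as follows. When $t$ edges remain unlabeled, they form a member of $\mathcal I$ larger than $A_{t-1}$. By exchange, one of them lies outside $A_{t-1}$ and extends it in $\mathcal I$. Call it $o_t$. This edge was a candidate at step $t$, so

$$\Delta_{o_t}\mathcal F(A_{t-1})\le\mathcal F(A_t)-\mathcal F(A_{t-1}).$$

Combining this with (2), which holds for $\mathcal F$ by Theorems 1 and 2, we get

$$\begin{aligned}
\mathcal F(O)-\mathcal F(\hat A)&\le\mathcal F(\hat A\cup O)-\mathcal F(\hat A)
=\sum_{t=1}^k\Delta_{o_t}\mathcal F\bigl(\hat A\cup\{o_1,\dots,o_{t-1}\}\bigr)\\
&\le\sum_{t=1}^k\Delta_{o_t}\mathcal F(A_{t-1})
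\le\mathcal F(A_k)-\mathcal F(\emptyset)
\le\mathcal F(\hat A)-\mathcal F(\emptyset).
\end{aligned}$$

Adding $\mathcal F(\hat A)-\mathcal F(\emptyset)$ to both ends proves the theorem. $\square$
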